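\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\UU}{\mathcal U}
\newcommand{\RR}{\mathbb R}
\newcommand{\BG}{\boldsymbol\Gamma}
\newcommand{\BS}{\mathbf S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\lenv}{lenv}
\DeclareMathOperator{\uenv}{uenv}
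\DeclareMathOperator{\pcm}{pcm}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Argmin}{Argmin}

\title{A Characterization of Proximal Comixtures by\\
Finite Computability and Translation Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal comixture aggregates convex losses and linear operators into a
function whose proximity operator costs one proximal evaluation per loss. We
determine what else can be obtained when any finite number of proximal
evaluations is allowed, nested and chosen adaptively by an arbitrary
deterministic rule. Suppose that the linear operators have rank at least two
and that the aggregation commutes with translations. We prove that, on losses
with Lipschitzian gradients, it is then a proximal comixture of rescaled and
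translated copies of the losses, plus an affine function. If the aggregation
is continuous, this holds for all proper lower semicontinuous convex losses.
The setting is that of real Hilbert spaces, and no bound on the number of
evaluations is assumed. We deduce an axiomatic characterization of the
proximal average, and we show that, within this class, extra evaluations
cannot remove the discrepancy with the standard composite average. The
obstruction disappears for monotone operators. We construct firmly
nonexpansive operators which commute with translations, use $N$ evaluations
per loss and, for Lipschitzian losses, lie uniformly within $O(1/\sqrt N)$ of
the proximity operator of the composite average.
\end{abstract}

\noindent\textbf{Keywords.} Moreau envelope, proximal average, proximal
calculus, proximal comixture, proximity-preserving transformation, resolvent.

\section{Introduction}

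Variational models in image recovery and data analysis combine several convex
losses, each acting on a linear transform of the unknown. The proximity
operators of the individual losses are usually available, while that of their
combination is not. This paper concerns the ways of combining them which keep
the proximity operator computable. We work in the following setting (the
notation is that of Section~\ref{sec:2}).

\begin{assumption}
\label{a:1}
$\HH$ is a real Hilbert space, $\gamma>0$, and $p\geq1$ is an integer. For
every $k\in\{1,\ldots,p\}$, $\GG_k$ is a real Hilbert space and
$L_k\colon\HH\to\GG_k$ is a bounded linear operator whose range has dimension
at least $2$. The set of families of losses is
$\BG=\Gamma_0(\GG_1)\times\cdots\times\Gamma_0(\GG_p)$, and $\BS$ is the set
of those $g\in\BG$ whose components are real-valued and have Lipschitzian
gradients. The translate of $g\in\BG$ by $x\in\HH$ is
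$g^x=(g_k(\cdot+L_kx))_{1\leq k\leq p}$.
\end{assumption}

Given weights $\alpha_k>0$ such that
$\sum_k\alpha_kL_k^*L_k\preccurlyeq\Id$, the usual choice is the composite
average $\cav(g)=\sum_k\alpha_kg_k\circ L_k$. Combettes and Cornejo \cite{CC}
proposed to replace it by the proximal comixture, an operation which
originates in \cite{Comb23}. Scaled by $\gamma$, the comixture has the
proximity operator
\begin{equation}
\label{e:1}
\Id-\sum_{k=1}^p\alpha_kL_k^*\circ(\Id-\prox_{\gamma g_k})\circ L_k .
\end{equation}
The price of this formula is a change of model. For Lipschitzian losses the
change is $O(\gamma)$ \cite[Proposition~3.7]{CC}, and $\gamma$ is also the
step size of the algorithm which uses \eqref{e:1}.

Formula \eqref{e:1} evaluates each proximity operator once. One may hope that
longer computations, in which results are fed into further evaluations, lead
to new and more faithful aggregations. We allow all such computations.

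\begin{definition}
\label{d:1}
A \emph{finite procedure} is a deterministic rule which, given the results
obtained so far, either requests $\prox_{\tau g_k}a$ for an index $k$, a
parameter $\tau>0$, and a point $a\in\GG_k$ of its choice, or stops and
returns a vector in $\HH$. It has no other access to $g$, and it must stop for
every $g\in\BG$. An \emph{aggregation} is a map
$F\colon\BG\to\Gamma_0(\HH)$. It is
\begin{enumerate}
\item \emph{explicit} if, for every $x\in\HH$, some finite procedure returns
$\prox_{\gamma F(g)}x$ for every $g\in\BG$;
\item \emph{covariant} if, for every $g\in\BG$ and every $x\in\HH$,
$F(g^x)=F(g)(\cdot+x)$ up to an additive constant;
\item \emph{continuous} if $\prox_{\gamma F(g_n)}\to\prox_{\gamma F(g)}$
pointwise whenever $\prox_{\tau g_{n,k}}\to\prox_{\tau g_k}$ pointwise for
every $k$ and every $\tau>0$.
\end{enumerate}
\end{definition}

The rule need not be linear, continuous, or measurable, and the number of its
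requests need not be bounded over $\BG$. Covariance says that the model does
not depend on the choice of the origin in $\HH$. The composite average and the
comixture both have this property.

\begin{problem}
\label{prob:1}
Under Assumption~\ref{a:1}, determine all the aggregations which are explicit,
covariant, and continuous.
\end{problem}

The solution, its consequences, and its relation to earlier work are as
follows.
\begin{itemize}
\item
By Theorem~\ref{t:main}, these aggregations are exactly the proximal
comixtures of finitely many copies $\rho_jg_{k_j}(\cdot+a_j)$ of the losses,
plus an affine function. All the parameters other than the additive constant
are independent of $g$. Thus, nesting and adaptivity produce nothing new.
Without continuity, the same description is valid on $\BS$.
Remark~\ref{r:sharp} shows that the rank condition, covariance, and continuity
are each needed.
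\item
Moreau \cite{More65} showed that convex combinations of proximity operators
are proximity operators, and the resulting proximal average is studied in
\cite{Baus08,Yu13}. Corollary~\ref{c:mean} is a converse: if $\dim\HH\geq2$,
proximal averages are the only explicit, covariant, and continuous means of
convex functions, up to additive constants.
\item
Proximity-preserving transformations are investigated in
\cite[Section~3.3]{Comb18}. Large families of them are built there, and it is
observed that transformations involving compositions should not be expected to
qualify. Negative results are known for specific constructions, such as the
Douglas--Rachford operator \cite{Baus18} and social shrinkage \cite{Grib20};
see also \cite{Bail12} on the cycles of periodic projections.
Theorem~\ref{t:main} turns that observation into a classification over all
finite procedures, in the covariant case. It is close in spirit to Ryu's
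uniqueness theorem \cite{Ryu20}, which concerns a different property, namely
the encoding of the zeros of a sum by linear combinations of resolvent
evaluations.
\item
Within explicit covariant aggregations, a discrepancy of order $\gamma$ with
the composite average cannot be avoided in general, whatever the number of
evaluations (Corollary~\ref{c:gap}). Among the continuous ones which satisfy
two natural consistency conditions, one evaluation per loss is best
(Corollary~\ref{c:one}).
\item
The discrepancy can be reduced at a fixed step size $\gamma$ if the aggregate
is allowed to be a maximally monotone operator. Theorem~\ref{t:res} provides
explicit covariant resolvents $T_N$, of which $T_1$ is \eqref{e:1}, whose
distance to $\prox_{\gamma\cav(g)}$ is $O(\gamma/\sqrt N)$ for Lipschitzian
losses.
\end{itemize}

Section~\ref{sec:2} gathers notation and tools. Section~\ref{sec:3} describes
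the finite procedures whose output is a gradient field, and
Section~\ref{sec:4} solves Problem~\ref{prob:1}. The operators $T_N$ and the
associated splitting algorithm are the subject of Section~\ref{sec:5}.

\section{Notation and background}
\label{sec:2}

Our reference for convex analysis is \cite{Livre}. Let $\GG$ be a real Hilbert
space. The class of proper lower semicontinuous convex functions on $\GG$ is
$\Gamma_0(\GG)$, and $S(\GG)$ is the class of real-valued convex functions
with a Lipschitzian gradient. We write $B(z;r)$ for a closed ball and $d_P$
for the distance to a set $P$. A \emph{gradient field} is the gradient of a
continuously differentiable function; its circulation along every closed
polygonal line vanishes. For $\tau>0$, the lower and upper Moreau envelopes of
$\varphi$ are
\[
\lenv_\tau\varphi=\inf_{y\in\GG}\Big(\varphi(y)
+\frac{\|\cdot-y\|^2}{2\tau}\Big)
\quad\text{and}\quad
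\uenv_\tau\varphi=\sup_{y\in\GG}\Big(\varphi(y)
-\frac{\|\cdot-y\|^2}{2\tau}\Big).
\]
If $\varphi\in\Gamma_0(\GG)$, the infimum which defines
$\lenv_\tau\varphi(a)$ is attained exactly at $\prox_{\tau\varphi}a$.

\begin{lemma}
\label{l:back}
Let $\tau>0$ and $\varphi\in\Gamma_0(\GG)$. Then the following hold:
\begin{enumerate}
\item $\lenv_\tau\varphi$ is convex, with $\tau^{-1}$-Lipschitzian gradient
$\tau^{-1}(\Id-\prox_{\tau\varphi})$. Moreover,
$u=\nabla\lenv_\tau\varphi(a)$ if and only if $u\in\partial\varphi(a-\tau u)$.
\item Every convex function $e$ with a $\tau^{-1}$-Lipschitzian gradient is
the lower envelope of exactly one function in $\Gamma_0(\GG)$, namely
$\uenv_\tau e$.
\item $\varphi\in S(\GG)$ if and only if $\nabla\lenv_\tau\varphi$ has a
Lipschitz constant smaller than $\tau^{-1}$.
\item Every cyclically monotone subset of $\GG\times\GG$ lies in the graph of
the subdifferential of a function in $\Gamma_0(\GG)$.
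\end{enumerate}
\end{lemma}
\begin{proof}
Items (i) and (ii) go back to \cite{More65}; see also
\cite[Lemmas~2.1--2.3]{CC}. Item (iii) follows from
$(\lenv_\tau\varphi)^*=\varphi^*+\tau\|\cdot\|^2/2$ and the duality between
strong convexity and Lipschitz continuity of the gradient
\cite[Theorem~18.15]{Livre}. Item (iv) is Rockafellar's theorem \cite{Rock66}.
\end{proof}

Consider finitely many proper lower semicontinuous convex functions
$\varphi_j$ on Hilbert spaces, bounded linear operators $M_j$ from $\HH$ to
these spaces, and weights $\omega_j>0$ such that
$\sum_j\omega_jM_j^*M_j\preccurlyeq\Id$. Their \emph{proximal comixture} is
\begin{equation}
\label{e:pcm}
\pcm_\gamma(\varphi_j,M_j;\omega_j)_j=\uenv_\gamma e,
\quad\text{where}\quad e=\sum_j\omega_j(\lenv_\gamma\varphi_j)\circ M_j .
\end{equation}
This is the expression in \cite[Proposition~3.2(i)]{CC}, where the stronger
condition $\sum_j\omega_j\|M_j\|^2\leq1$ is imposed. Under either condition
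$\nabla e$ is $\gamma^{-1}$-Lipschitzian. Hence, by Lemma~\ref{l:back}, the
comixture is in $\Gamma_0(\HH)$ and
\begin{equation}
\label{e:prox}
\prox_{\gamma\pcm_\gamma(\varphi_j,M_j;\omega_j)_j}
=\Id-\sum_j\omega_jM_j^*\circ(\Id-\prox_{\gamma\varphi_j})\circ M_j .
\end{equation}

The next lemma supplies all our test functions. It uses the regularized
maximum, a standard gluing device \cite[Lemma~I.5.18]{Dema12}.

\begin{lemma}
\label{l:patch}
Let $\varphi\in S(\GG)$, let $u_1,\ldots,u_m$ be distinct vectors, and let
$P_1,\ldots,P_m$ be nonempty compact sets such that $\nabla\varphi=u_i$ on
$P_i$. Set $\ell_i=\scal{\cdot}{u_i}-\varphi^*(u_i)$. Then, for all
sufficiently small $r>0$ and $\eta>0$, the sets $W_i=P_i+B(0;r)$ are pairwise
disjoint and have the following property. If $\psi_1,\ldots,\psi_m$ are in
$S(\GG)$ and $|\psi_i-\ell_i|\leq\eta$ on $W=\bigcup_jW_j$ for every $i$, then
some $\psi\in S(\GG)$ coincides with $\psi_i$ on $W_i$ for every $i$.
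\end{lemma}
\begin{proof}
Let $j\neq i$. On $P_i$ we have $\ell_i=\varphi>\ell_j$, since equality at a
point would make $u_j$ the gradient there. Hence, for $r$ and $\eta$ small,
$\ell_i\geq\ell_j+4\eta$ on $W_i$. The sets $W_i$ are then disjoint, and
$\psi_i\geq\psi_j+2\eta$ on $W_i$.

Set $\psi_0=c\|\cdot\|^2-c'$. Take $c$ so large that
$\psi_0-\psi_i\to+\infty$ at infinity for every $i\geq1$, and then $c'$ so
large that $\psi_0\leq\psi_i-2\eta$ on $W$ for every $i\geq1$. Let $M$ be the
convolution of $(t_0,\ldots,t_m)\mapsto\max_it_i$ with a smooth even
probability density supported in $[-\eta,\eta]^{m+1}$. Then $M$ is smooth,
convex, and nondecreasing in each variable, and $M(t)=t_i$ whenever
$t_i\geq t_j+2\eta$ for all $j\neq i$. The function
$\psi=M(\psi_0,\ldots,\psi_m)$ is convex and equals $\psi_i$ on $W_i$. Its
gradient is Lipschitzian on bounded sets, and $\psi=\psi_0$ outside a ball.
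Hence $\psi\in S(\GG)$.
\end{proof}

\section{Finite procedures and gradient fields}
\label{sec:3}

Assumption~\ref{a:1} holds in this section and in the next one. A \emph{query}
of index $k$ is a triple $q=(k,\tau,a)$, where $\tau>0$ and $a\in\GG_k$. For
$g\in\BG$, its \emph{contact point} is $\prox_{\tau g_k}a$, and we set
\[
U_q(g)=\tau^{-1}(a-\prox_{\tau g_k}a)
\quad\text{and}\quad Y_q(g)=L_k^*U_q(g).
\]
We call $U_q(g)$ the \emph{answer}. It carries the same information as the
contact point. By Lemma~\ref{l:back}(i), $x\mapsto Y_q(g^x)$ is a gradient
field with Lipschitz constant $\|L_k\|^2/\tau$ and, for $g\in\BS$,
\begin{equation}
\label{e:ans}
U_q(g^x)=u\quad\Leftrightarrow\quad\nabla g_k(a+L_kx-\tau u)=u .
\end{equation}

A \emph{record} is a finite set $R$ of pairs $(q,u)$ such that
\[
\BS(R)=\{g\in\BS\mid U_q(g)=u\ \text{for every}\ (q,u)\in R\}
\]
is nonempty. For $u\in\GG_k$, set
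\[
P_k(R,u)=\conv\{a-\tau u\mid((k,\tau,a),u)\in R\}.
\]
We say that $u$ is \emph{old} for the index $k$ if this set is nonempty, and
\emph{new} otherwise. Since the sets $(\nabla g_k)^{-1}(u)$ are convex, a
family $g\in\BS$ is in $\BS(R)$ if and only if $\nabla g_k=u$ on $P_k(R,u)$
for all $k$ and $u$. A query $(k,\tau,a)$ is \emph{settled} by $R$ if
$a-\tau u\in P_k(R,u)$ for some $u$. Its answer is then $u$ throughout
$\BS(R)$.

To \emph{patch} $g\in\BS(R)$ along $R$ is to apply Lemma~\ref{l:patch} to each
component $g_k$ and to the nonempty sets $P_k(R,u)$, with common $r$ and
$\eta$. This requires one function, or \emph{piece}, for each pair $(k,u)$
with $u$ old. Unless another is specified, the piece is the affine function
$\ell_{k,u}=\scal{\cdot}{u}-g_k^*(u)$. Components which do not occur in $R$
are left unchanged.

\begin{lemma}
\label{l:ans}
Let $R$ be a record, let $q=(k,\tau,a)$ be a query which is not settled by
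$R$, and set $\UU=\{U_q(g)\mid g\in\BS(R)\}$. Then the following hold:
\begin{enumerate}
\item $\UU$ is convex.
\item $\inte\UU$ is nonempty and is the set of new elements of $\UU$. In
particular, $\UU\smallsetminus\inte\UU$ is finite.
\item A query $q'\neq q$ which is not settled by $R$ is settled by
$R\cup\{(q,u)\}$ for at most one $u\in\inte\UU$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): By Lemma~\ref{l:back}(ii)--(iii), the functions $e=\lenv_\tau g_k$ with
$g_k\in S(\GG_k)$ form a convex set. A constraint $\nabla g_k(z)=u$ reads
$\nabla e(z+\tau u)=u$, and the answer to $q$ is $\nabla e(a)$. Both are
affine in $e$.

(ii): Patch an element of $\BS(R)$ along $R$ with the pieces
$\ell_{k,u}+\varepsilon d^2_{P_k(R,u)}$ in the $k$th component, where
$\varepsilon>0$ is small. The result $g$ is in $\BS(R)$. For $u$ old, the
convex set $(\nabla g_k)^{-1}(u)$ coincides with $P_k(R,u)$ in a neighborhood
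of the latter, and is therefore equal to it. Since $q$ is not settled,
$U_q(g)$ is new. Thus, $\UU$ has new elements.

Let $u\in\UU$ be new and set $z=a-\tau u$. For $v$ small, patch along
$R\cup\{(q,u)\}$ with the piece $\ell_{k,u}+\scal{\cdot-z}{v}$ at $(k,u)$. The
result is in $\BS(R)$, and its $k$th component has gradient $u+v$ at
$z-\tau v$. Its answer to $q$ is therefore $u+v$, so that $u\in\inte\UU$.

Finally, let $u\in\UU$ be old and let $z\in P_k(R,u)$. If $u+v\in\UU$, the
monotonicity of gradients gives $\scal{v}{a-\tau u-z}\geq\tau\|v\|^2$. This
cannot hold for both $v$ and $-v$ unless $v=0$. Hence $u\notin\inte\UU$.

(iii): Since $u$ is new, $q'=(k',\tau',a')$ becomes settled only if $k'=k$ and
$a'-\tau'u=a-\tau u$. As $q'\neq q$, this holds for at most one $u$.
\end{proof}

Suppose that $g\in\BS$ and that $g_k$ is strongly convex on an open ball $O$.
A \emph{perturbation in $O$} is a function $\phi\colon\GG_k\to\RR$ with a
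Lipschitzian gradient and closed support contained in $O$, such that
$g_k+\phi$ is convex on $O$. We denote by $g+\phi$ the family obtained by
adding $\phi$ to the $k$th component. It is in $\BS$, because convexity is a
local property.

\begin{lemma}
\label{l:pert}
Let $g\in\BS$, let $q=(k,\tau,a)$, and let $O$ be an open ball which contains
the contact point of $q$ and on which $g_k$ is strongly convex. Then the
following hold:
\begin{enumerate}
\item For every query $q'$ and every perturbation $\phi$ in $O$, the
difference $U_{q'}(g+\phi)-U_{q'}(g)$ depends on $g$ only through $g_k|_O$. It
is zero unless $q'$ has index $k$ and its contact point lies in $O$.
\item Let $Q$ be a finite set of queries. There exist a nonempty open set
$\Theta\subset\GG_k$ and perturbations $(\phi_\theta)_{\theta\in\Theta}$ in
$O$ such that $U_q(g+\phi_\theta)=\theta$, while $U_{q'}(g+\phi_\theta)$ is
independent of $\theta$ for every $q'\in Q\smallsetminus\{q\}$.
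\end{enumerate}
\end{lemma}
\begin{proof}
(i): Only queries $q'=(k,\tau',a')$ need to be considered. Their contact
points for $g$ and $g+\phi$ are the unique solutions to
$z+\tau'\nabla g_k(z)=a'$ and $z+\tau'\nabla(g_k+\phi)(z)=a'$, respectively.
These equations coincide outside $O$. If the first has no solution in $O$,
they have the same solution. Otherwise both solutions lie in $O$, and they are
determined by $g_k|_O$ and $\phi$.

(ii): Let $z$ be the contact point of $q$, and let $\chi$ be a smooth radial
cutoff function which is supported in $O$ and equals $1$ near $z$. For
$\theta$ near $U_q(g)$, set $z_\theta=a-\tau\theta$ and
$\phi=\chi\,\scal{\cdot-z}{\theta-\nabla g_k(z_\theta)}$. The vector
$\theta-\nabla g_k(z_\theta)$ is small, so $g_k+\phi$ is strongly convex on
$O$. Its gradient at $z_\theta$ is $\theta$, so $U_q(g+\phi)=\theta$. Another
query $(k,\tau',a')$ has the contact point $z_\theta$ for $g+\phi$ only if
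$a'-\tau'\theta=a-\tau\theta$, which holds for at most one $\theta$. We can
therefore fix $\theta$ and an open ball $O'\subset O$ around $z_\theta$ which
contains the contact point of no query of index $k$ in
$Q\smallsetminus\{q\}$. Now repeat the construction with $g+\phi$ and $O'$ in
place of $g$ and $O$. The answer to $q$ sweeps out an open set and, by (i),
the other answers do not move.
\end{proof}

A procedure may react wildly to a small change in an answer. We therefore
build losses for which a small translation leaves all the recorded answers
unchanged, while one more answer switches between two values across a thin
slab.

Let $q_0=(l,\tau_0,a_0)$ be a query which is not settled by a record $R$, let
$u_0=U_{q_0}(g)$ for some $g\in\BS(R)$, and set $z_0=a_0-\tau_0u_0$. A unit
vector $\nu\in\GG_l$ is \emph{admissible at $u_0$} if $L_l^*\nu\neq0$ and
$\scal{\cdot-z_0}{\nu}<0$ on $P_l(R,u_0)$. If $u_0$ is new, the second
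condition is void. If $u_0$ is old, it defines a nonempty open subset of the
unit sphere, because $z_0\notin P_l(R,u_0)$. In both cases admissible vectors
exist.

\begin{lemma}
\label{l:slab}
In this setting, let $\nu$ be admissible at $u_0$, and set
$\xi=\scal{\cdot}{L_l^*\nu}$ and $n=L_l^*\nu/\|L_l^*\nu\|^2$. Let
$q=(k,\tau,a)$ be a query which is not settled by $R\cup\{(q_0,u_0)\}$. Then
there exist $r_0>0$ and $\bar s>0$ with $(1+\tau_0)\bar s\|n\|\leq r_0/2$, an
open ball $O\subset\GG_k$, and families $g[s,s']\in\BS$, defined for
$0\leq s\leq s'\leq\bar s$, such that the following hold:
\begin{enumerate}
\item The $k$th components of the families $g[s,s']$ coincide on $O$ and are
strongly convex there, and $O$ contains the contact point of $q$.
\item Let $\phi$ be a perturbation in $O$, set $g=g[s,s']+\phi$, and let
$x\in B(0;r_0)$. Then $g^x\in\BS(R)$, the answer $U_{q_0}(g^x)$ depends on $x$
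only through $\xi(x)$, and
\[
U_{q_0}(g^x)=
\begin{cases}
u_0+s\nu,&\text{if}\ \xi(x)\leq0;\\
u_0+s'\nu,&\text{if}\ \xi(x)\geq(1+\tau_0)(s'-s).
\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:ans}(ii), there is a record
$R'=R\cup\{(q_0,u_0),(q,\theta)\}$ in which $\theta$ is new for
$R\cup\{(q_0,u_0)\}$. Set $z=a-\tau\theta$, fix an element of $\BS(R')$, and
let $r$ and $\eta$ be suitable for patching it along $R'$. Choose $\beta>0$
such that $\scal{\cdot-z_0}{\nu}\leq-3\beta$ on $P_l(R,u_0)$. Then choose
$r_0$ and $\bar s$ such that
\[
r_0\max_i\|L_i\|<\tfrac12\min\{r,\beta\},\quad
\tau_0\bar s<\tfrac12\min\{r,\beta\},\quad
(1+\tau_0)\bar s\|n\|\leq r_0/2 .
\]
For $0\leq s\leq s'\leq\bar s$, let $h\in S(\RR)$ vanish on
$]-\infty,-2\beta]$ and satisfy
\[
h'=s\ \text{on}\ [-\beta,-\tau_0s],\qquad
h'=s'\ \text{on}\ [-\tau_0s+s'-s,+\infty[,
\]
with $h'$ continuous and affine on the remaining intervals. Define $g[s,s']$
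by patching along $R'$ with the pieces
\[
\ell_{k,\theta}+\varepsilon\|\cdot-z\|^2\ \text{at}\ (k,\theta)
\qquad\text{and}\qquad
\ell_{l,u_0}+h(\scal{\cdot-z_0}{\nu})\ \text{at}\ (l,u_0).
\]
Since $0\leq h'\leq\bar s$, these pieces are allowed for all $(s,s')$ once
$\varepsilon>0$ and $\bar s$ are small enough. Let $O$ be the open ball with
center $z$ and radius $r$. Then (i) holds.

To prove (ii), note that $\phi$ vanishes on the neighborhoods which carry the
other pieces. Take a pair in $R$ with index $i$, answer $u$, and contact point
$z'$. The point $z'+L_ix$ is interior to the neighborhood which carries the
piece at $(i,u)$. This piece is affine unless $(i,u)=(l,u_0)$, in which case
$\scal{z'+L_lx-z_0}{\nu}<-2\beta$. In both cases $\nabla g_i(z'+L_ix)=u$.
Hence $g^x\in\BS(R)$ by \eqref{e:ans}.

Next, the equation $\zeta=h'(\xi(x)-\tau_0\zeta)$ has a unique solution
$\zeta\in[0,s']$. The point $z_0+L_lx-\tau_0\zeta\nu$ is at distance less than
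$r$ from $z_0$, and the gradient of $g_l$ there is $u_0+\zeta\nu$. By
\eqref{e:ans}, $U_{q_0}(g^x)=u_0+\zeta\nu$. Since $|\xi(x)|<\beta/2$, the
solution is $\zeta=s$ if $\xi(x)\leq0$. It is $\zeta=s'$ if
$\xi(x)\geq(1+\tau_0)(s'-s)$.
\end{proof}

In the remainder of this section, $D\colon\BG\to\HH$ is a map for which there
exists $\kappa>0$ such that
\begin{equation}
\label{e:hyp}
(\forall g\in\BS)\quad x\mapsto D(g^x)\ \text{is a $\kappa$-Lipschitzian
gradient field on}\ \HH .
\end{equation}
We call a record $R$ \emph{linear} if there exist $b\in\HH$ and real
coefficients $c(q)$, only finitely many of which are nonzero, such that
\begin{equation}
\label{e:lin}
(\forall g\in\BS(R))\quad D(g)=b+\sum_qc(q)Y_q(g).
\end{equation}
The key fact is that linearity passes from all the outcomes of a query to the
record which precedes it.

\begin{proposition}
\label{p:step}
Suppose that \eqref{e:hyp} holds. Let $R$ be a record, let
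$q_0=(l,\tau_0,a_0)$ be a query, and set
$\UU=\{U_{q_0}(g)\mid g\in\BS(R)\}$. If $R_u=R\cup\{(q_0,u)\}$ is linear for
every $u\in\UU$, then $R$ is linear.
\end{proposition}
\begin{proof}
If $q_0$ is settled by $R$, then $\UU$ is a singleton $\{u\}$ and
$\BS(R)=\BS(R_u)$. We therefore assume that it is not. For every $u\in\UU$,
choose a representation $(b_u,c_u)$ as in \eqref{e:lin} for $R_u$. Nothing is
assumed about its dependence on $u$.

\emph{Step 1: the coefficients are constant along short rays.}
Let $u_0\in\UU$, let $\nu$ be admissible at $u_0$, and let $q=(k,\tau,a)$ be a
query which is not settled by $R_{u_0}$. We use the objects provided by
Lemma~\ref{l:slab}. In particular, $u_0+s\nu\in\UU$ for $s\in[0,\bar s]$. We
claim that
\begin{equation}
\label{e:ray}
(\forall s\in[0,\bar s])\quad c_{u_0+s\nu}(q)=c_{u_0}(q).
\end{equation}

Fix a perturbation $\phi$ in $O$. For every query $q'$, the map
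\[
\Delta_{q'}\colon x\mapsto Y_{q'}\big((g[s,s']+\phi)^x\big)
-Y_{q'}\big(g[s,s']^x\big)
\]
is a gradient field. Translating the losses amounts to translating the query
point, so Lemma~\ref{l:pert}(i) and Lemma~\ref{l:slab}(i) show that
$\Delta_{q'}$ does not depend on $(s,s')$. Define the gradient fields
\[
V_s=\sum_{q'}c_{u_0+s\nu}(q')\Delta_{q'}
\quad\text{and}\quad
V_{s,s'}\colon x\mapsto D\big((g[s,s']+\phi)^x\big)-D\big(g[s,s']^x\big).
\]
By \eqref{e:hyp}, $V_{s,s'}$ is $2\kappa$-Lipschitzian. Set
$\delta=(1+\tau_0)(s'-s)$. Lemma~\ref{l:slab}(ii) and the linearity of the
records $R_u$ show that, on $B(0;r_0)$,
\begin{equation}
\label{e:sides}
V_{s,s'}=V_s\ \text{where}\ \xi\leq0,
\qquad V_{s,s'}=V_{s'}\ \text{where}\ \xi\geq\delta .
\end{equation}
Taking $s=s'$, we see that every $V_s$ is $2\kappa$-Lipschitzian on
$B(0;r_0)$.

Let $t\in\ker\xi$ satisfy $\|t\|\leq r_0/2$, and set
$J(s)=\int_0^1\scal{V_s(\lambda t)}{t}\,d\lambda$. The rectangle with vertices
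\begin{equation}
\label{e:rect}
0,\quad t,\quad t+\delta n,\quad\delta n
\end{equation}
lies in $B(0;r_0)$, and $\xi(n)=1$. The gradient field $V_{s,s'}-V_{s'}$ has
zero circulation around it. By \eqref{e:sides}, its integral along $[0,t]$ is
$J(s)-J(s')$, and it vanishes on $[\delta n,t+\delta n]$. Since it is
$4\kappa$-Lipschitzian on $B(0;r_0)$, each of the other two sides contributes
at most $2\kappa\delta^2\|n\|^2$. Therefore
\[
|J(s)-J(s')|\leq4\kappa\|n\|^2(1+\tau_0)^2(s'-s)^2 .
\]
Hence $J$ is constant on $[0,\bar s]$. Replacing $t$ by $\varepsilon t$,
dividing by $\varepsilon$, and letting $\varepsilon\downarrow0$, we obtain
\begin{equation}
\label{e:tang}
(\forall t\in\ker\xi)\quad
\sum_{q'}\big(c_{u_0+s\nu}(q')-c_{u_0}(q')\big)\scal{\Delta_{q'}(0)}{t}=0 .
\end{equation}

This holds for every perturbation $\phi$ in $O$. Fix $s$, and apply
Lemma~\ref{l:pert}(ii) to $g[0,0]$ and to the finitely many queries which
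occur in \eqref{e:tang}. It follows that
$(c_{u_0+s\nu}(q)-c_{u_0}(q))\scal{\theta}{L_kt}$ is constant as $\theta$
ranges over a nonempty open set. Since $L_k$ has rank at least $2$, it does
not vanish on the hyperplane $\ker\xi$. This proves \eqref{e:ray}.

\emph{Step 2: the coefficients can be taken independent of $u$.}
Let $q\neq q_0$ be a query which is not settled by $R$, and let $\Omega_q$ be
the set of $u\in\inte\UU$ for which $q$ is not settled by $R_u$. By
Lemma~\ref{l:ans}, $\Omega_q$ is a nonempty open convex set with at most one
point removed. It is connected because $\dim\GG_l\geq2$. Two points $u$ and
$u'$ of an open ball can be joined through a third point $u''$ of that ball
such that $L_l^*u''\notin\{L_l^*u,L_l^*u'\}$. Hence any two points of
$\Omega_q$ are joined by a polygonal line in $\Omega_q$ whose directions lie
outside $\ker L_l^*$. Both orientations of such a direction are admissible at
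every point of $\Omega_q$. By \eqref{e:ray}, $u\mapsto c_u(q)$ is locally
constant along the line. It therefore has a constant value $c(q)$ on
$\Omega_q$.

If $u_0\in\UU\smallsetminus\inte\UU$ and $q$ is not settled by $R_{u_0}$, then
\eqref{e:ray} also gives $c_{u_0}(q)=c(q)$, because
$\UU\smallsetminus\Omega_q$ is finite. Set $c(q)=0$ if $q=q_0$ or if $q$ is
settled by $R$. Then, for every $u\in\UU$, $c$ and $c_u$ differ only at
queries settled by $R_u$. Moreover, if $u$ and $u'$ are distinct points of
$\inte\UU$, every $\Omega_q$ contains one of them. Thus, the support of $c$
lies in the union of those of $c_u$ and $c_{u'}$, and it is finite.

It follows that $\widetilde D=D-\sum_qc(q)Y_q$ is constant on each $\BS(R_u)$.
In other words, there exists $E\colon\UU\to\HH$ such that
$\widetilde D(g)=E(U_{q_0}(g))$ for every $g\in\BS(R)$.

\emph{Step 3: the form of $E$.}
The map $\widetilde D$ satisfies \eqref{e:hyp} with some constant
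$\widetilde\kappa$. Let $u_0\in\UU$ and let $\nu$ be admissible at $u_0$.
Apply Lemma~\ref{l:slab} with any query which is not settled by $R_{u_0}$, for
instance $(1,1,a)$ with $\|a\|$ large. Let $s\in[0,\bar s]$ and set
$\delta=(1+\tau_0)s$. On $B(0;r_0)$, the gradient field
$x\mapsto\widetilde D(g[0,s]^x)$ depends only on $\xi(x)$. It equals $E(u_0)$
where $\xi=0$ and $E(u_0+s\nu)$ where $\xi=\delta$. In its circulation around
\eqref{e:rect}, the sides parallel to $n$ cancel. Hence $E(u_0+s\nu)-E(u_0)$
is orthogonal to $\ker\xi$, and
\begin{equation}
\label{e:jump}
E(u_0+s\nu)-E(u_0)\in\RR L_l^*\nu,\qquad
\|E(u_0+s\nu)-E(u_0)\|\leq\widetilde\kappa(1+\tau_0)\|n\|s .
\end{equation}

Let $u$ and $u'$ be points of $\inte\UU$ with $L_l^*u\neq L_l^*u'$. By
\eqref{e:jump}, $E$ is locally constant modulo $\RR L_l^*(u-u')$ along
$[u,u']$. Therefore
\begin{equation}
\label{e:par}
E(u)-E(u')\in\RR L_l^*(u-u').
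\end{equation}
Since $L_l^*$ has rank at least $2$, there exist $u_1,u_2,u_3$ in $\inte\UU$
such that the points $v_i=L_l^*u_i$ are affinely independent. Write
$E(u_i)-E(u_j)=\lambda_{ij}(v_i-v_j)$. Summing around the triangle shows that
the three factors $\lambda_{ij}$ have a common value $\lambda$. Thus
$E-\lambda L_l^*$ takes the same value $b$ at $u_1$, $u_2$, and $u_3$.

Now let $u\in\inte\UU$. There exist $i\neq j$ such that $L_l^*u-v_i$ and
$L_l^*u-v_j$ are linearly independent. By \eqref{e:par},
$E(u)-\lambda L_l^*u-b$ is a multiple of both, so it is zero. The estimate in
\eqref{e:jump} extends this identity to the finitely many other points of
$\UU$. Altogether, $D=b+\lambda Y_{q_0}+\sum_qc(q)Y_q$ on $\BS(R)$.
\end{proof}

\begin{theorem}
\label{t:field}
Suppose that $D\colon\BG\to\HH$ is the output of a finite procedure and
satisfies \eqref{e:hyp}. Then there exist $b\in\HH$, an integer $m\geq0$,
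distinct queries $q_1,\ldots,q_m$, and nonzero real numbers $c_1,\ldots,c_m$
such that
\[
(\forall g\in\BS)\quad D(g)=b+\sum_{j=1}^mc_jY_{q_j}(g).
\]
\end{theorem}
\begin{proof}
The claim is that the empty record is linear. Suppose that it is not. We run
the procedure and choose the answers ourselves, in such a way that the pairs
obtained so far always form a record $R$ which is not linear. At such a stage
the procedure cannot stop, for $D$ would then be constant on $\BS(R)$. It
therefore makes a query $q_0$, and Proposition~\ref{p:step} supplies an answer
$u$ such that $R\cup\{(q_0,u)\}$ is a record which is not linear. We thus
obtain an infinite run.

For each $k$, consider the pairs $(a-\tau u,u)$ which arise in this run from
the queries $(k,\tau,a)$ and their answers $u$. Any finitely many of them lie
in the graph of the gradient of a convex function, so they form a cyclically
monotone set. By Lemma~\ref{l:back}(iv), this set lies in the graph of
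$\partial g_k$ for some $g_k\in\Gamma_0(\GG_k)$. By Lemma~\ref{l:back}(i), the
family $g\in\BG$ produces exactly the answers we have chosen. The procedure
does not stop for $g$, which is a contradiction.
\end{proof}

\begin{remark}
Choosing the answers as the computation unfolds is the resisting oracle method
of \cite{Nemi83}. The first relation in \eqref{e:jump} is Hadamard's classical
compatibility condition for a gradient across an interface.
\end{remark}

\section{Characterization of proximal comixtures}
\label{sec:4}

We can now solve Problem~\ref{prob:1}.

\begin{theorem}
\label{t:main}
Under Assumption~\ref{a:1}, let $F$ be an aggregation. Then the following
hold:
\begin{enumerate}
\item Suppose that $F$ is explicit and covariant. Then there exist $b\in\HH$,
an integer $m\geq0$ and, for every $j\in\{1,\ldots,m\}$, an index $k_j$,
numbers $\omega_j>0$ and $\rho_j>0$, and a point $a_j\in\GG_{k_j}$, such that
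\begin{equation}
\label{e:weights}
\sum_{j=1}^m\omega_jL_{k_j}^*L_{k_j}\preccurlyeq\Id
\end{equation}
and, for every $g\in\BS$, up to an additive constant which may depend on $g$,
\begin{equation}
\label{e:form}
F(g)=\pcm_\gamma\big(\rho_jg_{k_j}(\cdot+a_j),L_{k_j};\omega_j
\big)_{1\leq j\leq m}+\scal{\cdot}{b}.
\end{equation}
\item $F$ is explicit, covariant, and continuous if and only if it has a
representation \eqref{e:weights}--\eqref{e:form} which is valid for every
$g\in\BG$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Set $D(g)=-\gamma^{-1}\prox_{\gamma F(g)}0$. This is the output of a
finite procedure. By covariance,
\begin{equation}
\label{e:D}
D(g^x)=\gamma^{-1}\big(x-\prox_{\gamma F(g)}x\big)
=\nabla\lenv_\gamma F(g)(x).
\end{equation}
Hence \eqref{e:hyp} holds with $\kappa=\gamma^{-1}$, and
Theorem~\ref{t:field} yields
\begin{equation}
\label{e:rep}
D=b+\sum_{j=1}^mc_jY_{q_j}\quad\text{on}\ \BS,
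\end{equation}
where the queries $q_j=(k_j,\tau_j,a_j')$ are distinct and $c_j\neq0$.

Let us determine the constraints on the coefficients. Starting from the empty
record, add $q_1,\ldots,q_m$ in turn, each with a new answer $u_j$ which
leaves the remaining queries unsettled. This is possible by
Lemma~\ref{l:ans}(ii)--(iii). Set $z_j=a_j'-\tau_ju_j$ and choose arbitrary
numbers $\theta_j\in[0,1/\tau_j[$. Patch along the resulting record with the
pieces $\ell_{k_j,u_j}+h_j(\cdot-z_j)$. Here $h_j=0$ if $\theta_j=0$.
Otherwise $h_j=\lenv_{\varepsilon_j}(\eta'\|\cdot\|)$, where
$\varepsilon_j=\theta_j^{-1}-\tau_j$ and $\eta'>0$ is small. In the latter
case $0\leq h_j\leq\eta'\|\cdot\|$, and $h_j=\|\cdot\|^2/(2\varepsilon_j)$
near $0$. For the patched family $g$ and for $x$ near $0$, \eqref{e:ans} gives
$U_{q_j}(g^x)=u_j+\theta_jL_{k_j}x$. Since the field \eqref{e:D} is monotone
and $\gamma^{-1}$-Lipschitzian,
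\[
0\preccurlyeq\sum_{j=1}^mc_j\theta_jL_{k_j}^*L_{k_j}
\preccurlyeq\gamma^{-1}\Id .
\]
Taking a single nonzero $\theta_j$ shows that $c_j>0$. Letting
$\theta_j\uparrow1/\tau_j$ for every $j$ gives \eqref{e:weights} with
$\omega_j=\gamma c_j/\tau_j$.

Now set $\rho_j=\tau_j/\gamma$ and $a_j=a_j'+\gamma L_{k_j}b$. For $g\in\BS$,
\eqref{e:D} and \eqref{e:rep} give
\begin{equation}
\label{e:final}
\prox_{\gamma F(g)}x=x-\gamma b-\sum_{j=1}^m\omega_jL_{k_j}^*
\big(\Id-\prox_{\gamma\rho_jg_{k_j}}\big)\big(L_{k_j}(x-\gamma b)+a_j\big).
\end{equation}
By \eqref{e:prox}, this is the proximity operator of $\gamma$ times the
right-hand side of \eqref{e:form}. By Lemma~\ref{l:back}(i)--(ii), a proximity
operator determines its function up to an additive constant.

(ii): If \eqref{e:form} holds on $\BG$, so does \eqref{e:final}, and the three
properties follow from that formula. Conversely, let $F$ have these properties
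and let $g\in\BG$. For $\varepsilon>0$, the family
$(\lenv_\varepsilon g_k)_{1\leq k\leq p}$ is in $\BS$ and, as
$\varepsilon\downarrow0$,
\[
\prox_{\tau\lenv_\varepsilon g_k}a
=a-\frac{\tau}{\tau+\varepsilon}\big(a-\prox_{(\tau+\varepsilon)g_k}a\big)
\to\prox_{\tau g_k}a .
\]
Hence \eqref{e:final} extends from $\BS$ to $g$, and so does \eqref{e:form}.
\end{proof}

The first consequence concerns means of convex functions.

\begin{corollary}
\label{c:mean}
Suppose that $\dim\HH\geq2$ and that $\GG_k=\HH$ and $L_k=\Id$ for every $k$.
Let $F$ be an explicit, covariant, and continuous aggregation such that
$F(\varphi,\ldots,\varphi)=\varphi$ for every $\varphi\in\Gamma_0(\HH)$. Then
there exist weights $\alpha_k\geq0$ with sum $1$ such that
$\prox_{\gamma F(g)}=\sum_k\alpha_k\prox_{\gamma g_k}$ for every $g\in\BG$.
Thus, up to additive constants, $F$ is a proximal average.
\end{corollary}
\begin{proof}
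By \eqref{e:D} and \eqref{e:rep}, every $\varphi\in S(\HH)$ satisfies
\[
b+\sum_jc_j\nabla\lenv_{\tau_j}\varphi(a_j')=\nabla\lenv_\gamma\varphi(0).
\]
Lemma~\ref{l:pert}(ii), applied to the single loss $\|\cdot\|^2/2$, shows that
the answer to any one of these queries can be varied while the answers to the
distinct ones stay fixed. Since the numbers $c_j$ are positive, it follows
that $(\tau_j,a_j')=(\gamma,0)$ for every $j$, that $\sum_jc_j=1$, and then
that $b=0$. We conclude with \eqref{e:final}.
\end{proof}

The comixture of \cite{CC} agrees with the composite average on linear losses,
up to a constant, and it retains the common minimizers of the losses. Under
these two conditions, repeated evaluations can only move the model away from
the composite average.

\begin{corollary}
\label{c:one}
Let $\cav(g)=\sum_k\alpha_kg_k\circ L_k$, where $\alpha_k>0$, and set
$Z(g)=\bigcap_kL_k^{-1}(\Argmin g_k)$. Let $F$ be an explicit, covariant, and
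continuous aggregation. Suppose that $F(g)-\cav(g)$ is constant when all the
losses are linear, and that $Z(g)\subset\Argmin F(g)$ for every $g\in\BG$.
Then there exist weights $\beta_k>0$ with
$\sum_k\beta_kL_k^*L_k\preccurlyeq\Id$ such that, for every $g\in\BG$, after
adding a suitable constant to $F(g)$,
\begin{equation}
\label{e:sand}
F(g)\leq\pcm_\gamma\big((\alpha_k/\beta_k)g_k,L_k;\beta_k
\big)_{1\leq k\leq p}\leq\cav(g),
\end{equation}
with equality throughout on $Z(g)$.
\end{corollary}
\begin{proof}
For the losses $g_k=\scal{\cdot}{u_k}$, \eqref{e:rep} reads
$b+\sum_jc_jL_{k_j}^*u_{k_j}=\sum_k\alpha_kL_k^*u_k$. Since
$c_j=\omega_j\rho_j$, we get $b=0$ and
$\sum_{k_j=k}\omega_j\rho_j=\alpha_k$.

Next, let $R=\{((k,1,0),0)\mid1\leq k\leq p\}$. If $g\in\BS(R)$, then
$0\in Z(g)$, and hence $D(g)=0$. Suppose that $a_j\neq0$ for some $j$. Then
$q_j$ is not settled by $R$. Give it a new answer, and patch with a strongly
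convex piece at that answer. Perturbations in a small ball around its contact
point preserve $R$. By Lemma~\ref{l:pert}(ii) and \eqref{e:rep},
$c_jL_{k_j}^*\theta$ is then constant for $\theta$ in a nonempty open set,
which is impossible. Thus $a_j=0$ for every $j$.

We may now take $F(g)=\uenv_\gamma e$, where
$e=\sum_j\omega_j\lenv_\gamma(\rho_jg_{k_j})\circ L_{k_j}$. Set
$\beta_k=\sum_{k_j=k}\omega_j$. As an infimum of affine functions,
$\rho\mapsto\lenv_\gamma(\rho g_k)(y)$ is concave on $]0,+\infty[$. Hence, for
all $x$ and $x'$ in $\HH$,
\[
e(x')\leq\sum_k\beta_k\lenv_\gamma\big((\alpha_k/\beta_k)g_k\big)(L_kx')
\leq\cav(g)(x)+\frac{\|x-x'\|^2}{2\gamma},
\]
where the second inequality uses \eqref{e:weights}. Subtracting the last term
and taking the supremum over $x'$ gives \eqref{e:sand}. Finally, on $Z(g)$ we
have $F(g)\geq e=\cav(g)$.
\end{proof}

\begin{corollary}
\label{c:gap}
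Suppose that $\dim\HH\geq2$, $p=2$, $\GG_1=\GG_2=\HH$, $L_1=L_2=\Id$, and
$\cav(g)=(g_1+g_2)/2$. Let $F$ be an explicit covariant aggregation. Then the
supremum of $\|\prox_{\gamma F(g)}0-\prox_{\gamma\cav(g)}0\|$ over all pairs
of $1$-Lipschitzian convex losses is at least $\gamma/4$.
\end{corollary}
\begin{proof}
Let $u$ be a unit vector and let $\varepsilon>0$. Consider the four pairs with
$g_1=\pm\scal{\cdot}{u}$ and $g_2\in\{0,\lenv_\varepsilon\|\cdot\|\}$. By
\eqref{e:final}, $\prox_{\gamma F(g)}0$ is, on $\BS$, a function of $g_1$ plus
a function of $g_2$. Its alternating sum over the four pairs is therefore
zero. On the other hand, $\prox_{\gamma\cav(g)}0$ equals $\mp\gamma u/2$ if
$g_2=0$, and $\mp\gamma\varepsilon u/(\gamma+2\varepsilon)$ otherwise. Its
alternating sum has norm at least $\gamma-2\varepsilon$. One of the four
errors is thus at least $(\gamma-2\varepsilon)/4$.
\end{proof}

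\begin{remark}
\label{r:sharp}
We comment on the hypotheses of Theorem~\ref{t:main}. In (i)--(iii),
$\GG_k=\HH$, $L_k=\Id$, and $\gamma=1$.
\begin{enumerate}
\item \emph{Rank.} On $\HH=\RR$, the operator
$T=\prox_{g_1}\circ\prox_{g_2}$ is nondecreasing and nonexpansive, hence a
proximity operator. It defines an explicit, covariant, and continuous
aggregation. For $g_1=\lambda|\cdot|^2/2$ and $g_2\colon x\mapsto ux$, we get
$T0=-u/(1+\lambda)$. This is not a function of $\lambda$ plus a function of
$u$, so \eqref{e:final} fails.
\item \emph{Covariance.} The proximal average of $g_1$ and $g_2$ in which
$g_1$ has weight $1/(2+\|\prox_{g_1}0\|)$ is explicit and continuous. On
linear losses, its proximity operator is not affine in the slopes, so
\eqref{e:final} fails.
\item \emph{Continuity.} Let $\HH=\RR^d$ with $d\geq2$, and let $p=1$. Let
$v_0,\ldots,v_d$ be the vertices of a simplex containing $B(0;1)$, and let
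$\chi\neq0$ be a smooth function supported in the open unit ball, with
$\|\nabla^2\chi\|\leq1/2$. Given $\varphi\in\Gamma_0(\HH)$, at most one point
$z$ satisfies $\{v_0,\ldots,v_d\}\subset\partial\varphi(z)$, and then
$\prox_\varphi=z$ on $B(z;1)$. Set $e=\frac12\lenv_1\varphi+\chi(\cdot-z)$ if
$z$ exists, and $e=\frac12\lenv_1\varphi$ otherwise. Then $e$ is convex with a
nonexpansive gradient, and $F(\varphi)=\uenv_1e$ is covariant. It is also
explicit. To obtain $\nabla e(x)$, compute $z'=\prox_\varphi x$, and add
$\nabla\chi(x-z')$ to $(x-z')/2$ exactly when $\prox_\varphi(z'+v_i)=z'$ for
every $i$. This aggregation agrees with a comixture on $\BS$, but differs from
it at large multiples of $\|\cdot\|$. Hence no representation \eqref{e:form}
is valid on all of $\BG$.
\item \emph{Signed formulas.} Let $F$ be explicit, and suppose only that
$\prox_{\gamma F(0)}x-\prox_{\gamma F(g)}x$ depends on $(g,x)$ through $g^x$.
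Theorem~\ref{t:field} then shows that, on $\BS$, this difference is
$b+\sum_jc_jY_{q_j}(g^x)$, with coefficients of either sign. This covers
conjugation and the proximal mixtures of \cite{Comb23}.
\end{enumerate}
\end{remark}

\section{Algorithms}
\label{sec:5}

Splitting methods such as that of \cite{Davi17} require firm nonexpansiveness,
but not a potential. We show that the barrier of Corollary~\ref{c:gap} then
disappears. The rank condition is not needed in this section.

Fix $g\in\BG$, weights $\alpha_k>0$ such that
$\sum_k\alpha_kL_k^*L_k\preccurlyeq\Id$, and an integer $N\geq1$. Given
$x\in\HH$, set $x_0=x$ and $u_{k,0}=0$ for every $k$, and compute
\begin{equation}
\label{e:inner}
\begin{array}{l}
\text{for}\ n=1,\ldots,N\\
\left\lfloor
\begin{array}{l}
\text{for}\ k=1,\ldots,p\\
\left\lfloor\
u_{k,n}=\gamma^{-1}(\Id-\prox_{\gamma g_k})(L_kx_{n-1}+\gamma u_{k,n-1})
\right.\\[1mm]
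x_n=x-\gamma\sum_{k=1}^p\alpha_kL_k^*u_{k,n}.
\end{array}
\right.
\end{array}
\end{equation}
Define $T_Nx=N^{-1}\sum_{n=1}^Nx_n$. This operator uses $N$ evaluations per
loss, and $T_1$ is \eqref{e:1}. It is covariant, in the sense that $T_Nx-x$
depends only on $g^x$.

Loop \eqref{e:inner} is a dual forward--backward iteration as in
\cite{Comb10}, and the telescoping argument below is the usual one for ergodic
estimates. The point is that truncating the loop and averaging gives an exact
resolvent. In contrast with the warm-started nested methods of \cite{Chen19},
the dual variables are discarded after each evaluation of $T_N$.

\begin{theorem}
\label{t:res}
The following hold:
\begin{enumerate}
\item $T_N$ is firmly nonexpansive. Hence $T_N=(\Id+\gamma A_N)^{-1}$ for a
maximally monotone operator $A_N$.
\item Let $v\in A_Nz$, let $z'\in\HH$ and, for every $k$, let
$y_k\in\partial g_k(L_kz')$. Then
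\[
\Big\langle z-z'\Bigm|v-\sum_k\alpha_kL_k^*y_k\Big\rangle
\geq-\frac{\gamma}{2N}\sum_k\alpha_k\|y_k\|^2 .
\]
\item Suppose that each $g_k$ is real-valued and $\mu_k$-Lipschitzian, and set
$\vartheta=\frac12\sum_k\alpha_k\mu_k^2$. Then
$\|T_Nx-\prox_{\gamma\cav(g)}x\|\leq\gamma\sqrt{\vartheta/N}$ for every
$x\in\HH$.
\end{enumerate}
\end{theorem}
\begin{proof}
Equip $\GG_1\times\cdots\times\GG_p$ with the scalar product
$\sum_k\alpha_k\scal{\cdot}{\cdot}$. Set $L\colon x\mapsto(L_kx)_k$ and
$C=\partial g_1\times\cdots\times\partial g_p$. Then $C$ is monotone,
$\|L\|\leq1$, and $M=\Id-LL^*$ satisfies $0\preccurlyeq M\preccurlyeq\Id$. By
Lemma~\ref{l:back}(i), the iterates $u_n=(u_{k,n})_k$ satisfy
\begin{equation}
\label{e:incl}
x_n=x-\gamma L^*u_n,\qquad
u_n\in C\big(Lx_n+\gamma M(u_{n-1}-u_n)\big)\qquad(1\leq n\leq N).
\end{equation}
Consider any two solutions of \eqref{e:incl}, with arbitrary inputs $x$ and
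initial points $u_0$, and denote their differences by the prefix $\Delta$.
Write $\|u\|_M^2=\scal{u}{Mu}$. By monotonicity,
\begin{align*}
0&\leq\gamma\scal{L^*\Delta u_n}{\Delta x_n}
+\gamma^2\scal{\Delta u_n}{M(\Delta u_{n-1}-\Delta u_n)}\\
&\leq\scal{\Delta x-\Delta x_n}{\Delta x_n}
+\frac{\gamma^2}{2}\big(\|\Delta u_{n-1}\|_M^2-\|\Delta u_n\|_M^2\big).
\end{align*}
Set $\Delta z=N^{-1}\sum_{n=1}^N\Delta x_n$. Averaging over $n$ and using the
concavity of $w\mapsto\scal{\Delta x-w}{w}$, we obtain
\begin{equation}
\label{e:key}
\scal{\Delta x-\Delta z}{\Delta z}\geq-\frac{\gamma^2}{2N}\|\Delta u_0\|^2 .
\end{equation}

(i): For two runs of \eqref{e:inner}, $\Delta u_0=0$, and \eqref{e:key} is the
definition of firm nonexpansiveness. The second assertion follows from
\cite[Corollary~23.9]{Livre}.

(ii): Compare the run of \eqref{e:inner} with input $z+\gamma v$, whose output
is $z$, with the constant solution $u_n\equiv y=(y_k)_k$, $x_n\equiv z'$ of
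\eqref{e:incl} with input $z'+\gamma L^*y$. Then $\Delta z=z-z'$,
$\Delta x-\Delta z=\gamma(v-L^*y)$, and $\Delta u_0=-y$. Apply \eqref{e:key}.

(iii): Set $z=T_Nx$, $v=(x-z)/\gamma$, and $z'=\prox_{\gamma\cav(g)}x$. By the
sum rule, $x-z'=\gamma L^*y$ for some $y\in C(Lz')$, and
$\|y\|^2\leq2\vartheta$. Then $v-L^*y=(z'-z)/\gamma$, and (ii) gives
$\|z-z'\|^2\leq\gamma^2\vartheta/N$.
\end{proof}

The operator $T_N$ can thus replace \eqref{e:1} in the algorithm of
\cite[Proposition~4.2]{CC}, with the same step size.

\begin{proposition}
\label{p:alg}
In the setting of Theorem~\ref{t:res}(iii), let $f\in\Gamma_0(\HH)$, and let
$h\colon\HH\to\RR$ be $\sigma$-strongly convex with a
$\beta^{-1}$-Lipschitzian gradient, where $\sigma>0$ and $\gamma<2\beta$. Let
$\overline x$ be the minimizer of $f+\cav(g)+h$, let $w_0\in\HH$, and iterate
\[
\begin{array}{l}
\text{for}\ i=0,1,\ldots\\
\left\lfloor
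\begin{array}{l}
z_i=T_Nw_i\\
w_{i+1}=w_i-z_i+\prox_{\gamma f}\big(2z_i-w_i-\gamma\nabla h(z_i)\big).
\end{array}
\right.
\end{array}
\]
Then $(z_i)_{i\geq0}$ converges weakly to the unique zero $z$ of
$\partial f+A_N+\nabla h$, and
\[
\|z-\overline x\|^2\leq\frac{\gamma\vartheta}{\sigma N}.
\]
\end{proposition}
\begin{proof}
Since $\|u_{k,n}\|\leq\mu_k$ in \eqref{e:inner}, the range of $A_N$ is
bounded. Its domain is therefore $\HH$, by \cite[Corollary~21.25]{Livre}
applied to $A_N^{-1}$. Hence $\partial f+A_N+\nabla h$ is maximally monotone
and strongly monotone, and it has a unique zero $z$. The iteration is that of
Davis and Yin for two maximally monotone operators and the $\beta$-cocoercive
operator $\nabla h$. When $\gamma<2\beta$ and the sum has a zero,
\cite[Theorem~2.1]{Davi17} asserts that $(z_i)_{i\geq0}$ converges weakly to
such a zero.

Take $v\in A_Nz$ such that $-v-\nabla h(z)\in\partial f(z)$. With the notation
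of the preceding proof, the sum rule gives $y\in C(L\overline x)$ such that
$-L^*y-\nabla h(\overline x)\in\partial f(\overline x)$. The monotonicity of
$\partial f$, the strong monotonicity of $\nabla h$, and
Theorem~\ref{t:res}(ii) yield
$\sigma\|z-\overline x\|^2\leq-\scal{z-\overline x}{v-L^*y}
\leq\gamma\vartheta/N$.
\end{proof}

\begin{remark}
In the setting of Corollary~\ref{c:gap}, $\vartheta=1/2$, and the error of
$T_N$ is at most $\gamma/\sqrt{2N}$. For $N\geq9$, this is smaller than the
worst-case error of every explicit covariant aggregation. Thus, although the
original problem is one of convex minimization, a covariant model with an
explicit resolvent and this accuracy must use monotone operators which are not
subdifferentials.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{Bail12}
J.-B. Baillon, P. L. Combettes, and R. Cominetti, There is no variational
characterization of the cycles in the method of periodic projections,
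\emph{J. Funct. Anal.}, vol. 262, pp. 400--408, 2012.

\bibitem{Livre}
H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed. Springer, New York, 2017.

\bibitem{Baus08}
H. H. Bauschke, R. Goebel, Y. Lucet, and X. Wang, The proximal average: Basic
theory, \emph{SIAM J. Optim.}, vol. 19, pp. 766--785, 2008.

\bibitem{Baus18}
H. H. Bauschke, J. Schaad, and X. Wang, On Douglas--Rachford operators that
fail to be proximal mappings, \emph{Math. Program.}, vol. 168, pp. 55--61,
2018.

\bibitem{Chen19}
J. Chen and I. Loris, On starting and stopping criteria for nested primal-dual
iterations, \emph{Numer. Algorithms}, vol. 82, pp. 605--621, 2019.

\bibitem{Comb18}
P. L. Combettes, Monotone operator theory in convex optimization,
\emph{Math. Program.}, vol. 170, pp. 177--206, 2018.

\bibitem{Comb23}
P. L. Combettes, Resolvent and proximal compositions,
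\emph{Set-Valued Var. Anal.}, vol. 31, art. 22, 2023.

\bibitem{CC}
P. L. Combettes and D. J. Cornejo, Proximal comixture minimization models for
image recovery and data analysis, arXiv:2403.09610.

\bibitem{Comb10}
P. L. Combettes, Dinh D\~ung, and B. C. V\~u, Dualization of signal recovery
problems, \emph{Set-Valued Var. Anal.}, vol. 18, pp. 373--404, 2010.

\bibitem{Davi17}
D. Davis and W. Yin, A three-operator splitting scheme and its optimization
applications, \emph{Set-Valued Var. Anal.}, vol. 25, pp. 829--858, 2017.

\bibitem{Dema12}
J.-P. Demailly, \emph{Complex Analytic and Differential Geometry}.
Online book, Institut Fourier, Grenoble, 2012.

\bibitem{Grib20}
R. Gribonval and M. Nikolova, A characterization of proximity operators,
\emph{J. Math. Imaging Vision}, vol. 62, pp. 773--789, 2020.

\bibitem{More65}
J. J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France}, vol. 93, pp. 273--299, 1965.

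\bibitem{Nemi83}
A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, New York, 1983.

\bibitem{Rock66}
R. T. Rockafellar, Characterization of the subdifferentials of convex
functions, \emph{Pacific J. Math.}, vol. 17, pp. 497--510, 1966.

\bibitem{Ryu20}
E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and
impossibility of 3 operator resolvent-splitting, \emph{Math. Program.},
vol. 182, pp. 233--273, 2020.

\bibitem{Yu13}
Y.-L. Yu, Better approximation and faster algorithm using the proximal
average, \emph{Adv. Neural Inform. Process. Syst.}, vol. 26, pp. 458--466,
2013.

\end{thebibliography}
\end{document}
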